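# Stochastic Second-order Methods from Exact Ones: A Universal Reduction for Non-convex Optimization and Its Sample Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region and cubic regularization methods are designed for exact function values, gradients and Hessians. Their sub-sampled versions have been built and analyzed one method at a time. We give a single sub-sampling procedure that serves every deterministic method, without changing the method. With high probability, its answers are the exact values, gradients and Hessians of one function close to the objective, so the guarantees of the exact method carry over. If the components have Lipschitz Hessians in mean square, the smoothness constants can be preserved to any prescribed accuracy. Otherwise one of them grows by a polylogarithmic factor. The sample cost is an explicit function of the packing numbers of the set of queried points, and we prove a lower bound of the same form for every such set. In particular, adaptive cubic regularization with its ordinary ratio test needs only $\tilde O(\epsilon^{-3})$ samples, and the same rate gives second-order KKT points under sub-sampled equality constraints.

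## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

whose components are twice continuously differentiable and may be non-convex. A second-order method queries the *jet* $(f(x),\nabla f(x),\nabla^2f(x))$. Trust region methods [2] and adaptive regularization using cubics (ARC) [3] use the derivatives to propose a step, and use the values in a ratio test that accepts or rejects it. One exact jet costs $n$ component evaluations.

Liu, Liu, Hsieh and Tao [1] sub-sample all three parts of the jet, add a margin to the ratio test, and study whether the iteration bounds of the exact methods survive. Two questions remain.

The first is whether this can be done for every method. At present each acceptance rule needs its own modification and its own proof. Curtis and Scheinberg [5], for example, point to the update rules of the trust region method TRACE [4] as an obstacle to a stochastic analysis.

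The second is how many samples it must take. At accuracy $\epsilon$, with steps of length about $\sqrt\epsilon$, the function-value condition of [1, Lemma 4] costs about $\epsilon^{-3}$ samples per iteration and $\epsilon^{-9/2}$ in total. Without a ratio test, $\epsilon^{-3}$ samples in total suffice [13].

We answer both questions by leaving the method alone and sampling so that the errors form one smooth function.

- We construct an online procedure whose answers are exact jets of a small perturbation of $f$. Its errors do not depend on the dimension and grow at most polylogarithmically with the number of queries.
- We determine its sample cost for every set of queries. Up to logarithmic factors, this is the cost of merely estimating the jets on that set, even when the set is known in advance.
- We deduce sample bounds for unmodified ARC and for problems with sub-sampled constraints.

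### 1.1 Our results

Let $H_j$ bound the standard deviation of the $j$-th derivative of a random component, and let $\tau_j>0$ be the error allowed in the $j$-th derivative, for $0\le j\le3$. We allow $H_3=\infty$. Let $X$ be the set of the at most $N$ queried points, and let $M(X,R)$ be the largest size of a subset of $X$ with pairwise distances at least $R$. For $R>0$ define

$$H(R)=\min_jH_jR^j,\qquad \tau(R)=\min_j\tau_jR^j,\qquad b(R)=\min\Big\{n,\ 1+\frac{H(R)^2}{\tau(R)^2}\Big\},$$

and for $r\ge0$ define

$$\mathcal C_r(X)=\sup_{R\ge r,\ R>0}M(X,R)\,b(R).\tag{2}$$

The notation $\tilde O$ hides logarithmic factors, which Theorem 2 gives explicitly.

**Exact simulation (Theorem 2).** If $H_3<\infty$, then $\tilde O(\mathcal C_0(X))$ evaluations produce exact jets of a function $\tilde f$ with $\|D^j(\tilde f-f)\|\le\tau_j$ on all of $\mathbb R^d$, for every $j\le3$. Under the assumptions of [1], only $f$ has an $L$-Lipschitz Hessian. One then chooses a resolution $r>0$. The cost is $\tilde O(\mathcal C_r(X))$, and the errors are $\tau_j+O(Lr^{3-j}\log^j(2N))$.

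**Lower bound (Theorem 3).** For every finite $X$, estimating the jets on $X$ takes $\Omega(\mathcal C_{r_*}(X))$ evaluations. Here $r_*$ is the scale below which only the tolerance $\tau_3$ is active.

**ARC (Theorem 4).** Unmodified ARC finds an $(\epsilon,\sqrt\epsilon)$-optimal point in $\tilde O(\epsilon^{-3/2})$ iterations and

$$\tilde O\big(\min\{n\epsilon^{-3/2},\ n^{1/2}\epsilon^{-2},\ \epsilon^{-3}\}\big)$$

evaluations. If $H_3<\infty$, the bound $\tilde O(n^{3/4}\epsilon^{-3/2})$ also holds.

**Constraints (Theorem 5).** With a fixed number of regular, sub-sampled equality constraints, an $(\epsilon,\gamma)$ second-order KKT point costs $\tilde O(\epsilon^{-3}+\gamma^{-5})$ evaluations, for $\gamma\ge\epsilon$.

### 1.2 Related Work

Particular inexact trust region and cubic methods are analyzed in [1, 6, 7, 8, 9]. A recent ratio-test method of Ha, Shashaani and Tran-Dinh [10] uses $\tilde O(\epsilon^{-9/2})$ samples, or $\tilde O(\epsilon^{-7/2})$ with more regularity and common random numbers. Their oracle and assumptions differ from ours.

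The closest work is that of Kerger, Molinaro, Jiang and Basu [11]. The idea of correcting inexact answers online, so that a black-box method sees a nearby exact instance, is theirs. They treat convex problems with first-order oracles. In the smooth case their smoothness constant grows by a factor of order $\sqrt{dN}$ and their error by a factor of order $N$. They preserve convexity, which we do not. We treat Hessians, avoid these factors, and determine the cost of sampling.

Estimating gradient differences with a common batch underlies SPIDER [12], and batches that depend on step lengths appear in [13, 14]. The rates in Theorem 4 agree with the lower bounds of [13, 14, 15], each proved under its own variant of our assumptions. Those rates are attained there by algorithms chosen for each regime. Here they all come from formula (2) and one unmodified method.

For sub-sampled equality constraints, Cui et al. [17] obtain first-order KKT points with $O(\epsilon^{-3})$ samples, and Bollapragada and Kumar [18] give second-order guarantees for an augmented Lagrangian framework. The rate in Theorem 5 equals the lower bound of [13] for zero-respecting methods without constraints. We claim no new rate for the unconstrained problem, for which see also [16].

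The construction uses several known ideas. Telescoping across scales is that of chaining [19] and multilevel Monte Carlo [20]. Gluing Taylor polynomials goes back to Whitney [21], and our weights are a smooth, deterministic analogue of the random partitions used in [22, 23]. The graphs in Algorithm 1 are greedy spanners [24]. The anchors in Lemma 7 are related to recursive regularization [25].

Section 2 states the assumptions, and Section 3 describes what is sampled. Section 4 contains the reduction and the lower bound. Section 5 gives the applications, and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and multilinear forms. The open ball is $B(y,R)$, and $C$ denotes absolute constants. For $F\in C^2(\mathbb R^d)$, put $[F]_j=\sup_x\|D^jF(x)\|$ for $j\le2$, and let $[F]_3$ be the Lipschitz constant of $\nabla^2F$. One *evaluation* returns the jet of one component at one point.

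**Assumption 1 (Lipschitz Hessian).** $[f]_3\le L$.

**Assumption 2 (Variance).** Let $u_i=f_i-f$. There are known $H_0,H_1,H_2\in(0,\infty)$ and $H_3\in(0,\infty]$ such that, for all $x\ne y$,

$$\frac1n\sum_i\|D^ju_i(x)\|^2\le H_j^2\quad(j=0,1,2),\qquad \frac1n\sum_i\|\nabla^2u_i(x)-\nabla^2u_i(y)\|^2\le H_3^2\|x-y\|^2.$$

We enlarge $H_0$ and $H_3$ if necessary, so that $H_2/H_3\le H_1/H_2\le H_0/H_1$.

The bounds on the components assumed in [1] imply Assumption 2 with $H_3=\infty$.

Throughout, $N$ is a given bound on the number of queries and $\lambda=\lceil\log_2(8N)\rceil$. Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$, and put $\chi(x)=\theta(\|x\|^2)$. The following weights can be built one point at a time.

**Lemma 1.** Let $R>0$ and $y_1,\dots,y_p\in\mathbb R^d$ with $p\le N$. Define

$$\psi_i(x)=\chi\Big(\frac{x-y_i}R\Big)^\lambda,\qquad \phi_i=\psi_i\prod_{l<i}(1-\psi_l).$$

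(a) The function $\phi_i$ and its derivatives vanish outside $B(y_i,2R)$.

(b) On $B(y_i,R)$ we have $\sum_{l\le i}\phi_l=1$, and $\phi_l=0$ for $l>i$.

(c) For all $x$ and $0\le j\le3$, we have $\sum_i\|D^j\phi_i(x)\|\le C(\lambda/R)^j$.

**Definition 1 (Net).** The *$R$-net* of a sequence of queries is the list formed by appending each query that is at distance at least $R$ from all points already listed. It has at most $M(X,R)$ points. Once a query is processed, it lies in $B(y,R)$ for some listed $y$. We write $\operatorname{sep}(X)$ for the least distance between distinct points of $X$, which is $\infty$ if $|X|=1$.

**Definition 2 (Optimality).** A point $x$ is *$(\epsilon,\gamma)$-optimal* for $F$ if $\|\nabla F(x)\|\le\epsilon$ and $\nabla^2F(x)\succeq-\gamma I$.

## 3 Sub-sampling for finite-sum minimization

We sample differences of Taylor polynomials at nearby points, and let the degree depend on the distance.

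Choose a resolution $r\in[0,H_1/H_2]$. The value $r=0$ is allowed only if $H_3<\infty$. Put

$$\rho_0=H_0/H_1,\qquad\rho_1=H_1/H_2,\qquad\rho_2=\max\{H_2/H_3,\ r\},$$

so that $0<\rho_2\le\rho_1\le\rho_0$. The scales are $R_k=2^{-k}R_0$ for $0\le k\le K$. If $r>0$, choose $R_0\in(\rho_0,2\rho_0]$ and $K$ so that $R_K=r$. If $r=0$, take $R_0=2\rho_0$ and $K=\infty$. Define

$$T_{k,y}F(x)=\sum_{j\le2:\ R_k\le\rho_j}\frac1{j!}D^jF(y)[x-y]^j,\qquad W_{k,y,z}F=T_{k,y}F-T_{k-1,z}F.$$

Thus $T_{0,y}F=0$, while $T_{k,y}F$ is the full quadratic Taylor polynomial once $R_k\le\rho_2$.

For a polynomial $P$ of degree at most two, let $\|P\|_{y,R}=\sum_{j\le2}R^j\|D^jP(y)\|$. Expanding $P$ about $y$ gives

$$\|P\|_{x,R}\le(1+\|x-y\|/R)^2\,\|P\|_{y,R}.\tag{3}$$

**Lemma 2.** Under Assumption 2, if $1\le k\le K$ and $\|y-z\|<6R_k$, then

$$\frac1n\sum_i\|W_{k,y,z}u_i\|_{y,R_k}^2\le C\,H(R_k)^2.$$

**Lemma 3.** In the setting of Lemma 2, let $\alpha>0$ and $0<\delta'\le1/2$. With at most

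$$\min\big\{2n,\ C\log(2d)\log(1/\delta')\,(1+H(R_k)^2/\alpha^2)\big\}$$

evaluations one can compute a polynomial $\widehat W$ of degree at most two such that $\|\widehat W-W_{k,y,z}f\|_{y,R_k}\le\alpha$ with probability at least $1-\delta'$.

## 4 Exact simulation of second-order methods

Let $Y_k$ be the $R_k$-net of the queries so far, and let $\phi_{k,y}$, $y\in Y_k$, be its weights from Lemma 1. Call $(y,z)\in Y_k\times Y_{k-1}$ *near* if $\|y-z\|<6R_k$. For all other pairs, $\phi_{k,y}\phi_{k-1,z}$ vanishes identically.

In high dimension the number of near pairs can be quadratic in $|Y_k|$. We therefore sample only the edges of a sparse bipartite graph $G_k$ on the disjoint union of $Y_k$ and $Y_{k-1}$. Put

$$\alpha_k=\frac{\tau(R_k)}{C_0\lambda^6k^2},$$

where $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1 (Exact simulation by sub-sampling).** The input is $N$, $\delta\in(0,1)$, $r$, the $H_j$ and the $\tau_j$. All nets and graphs start empty. On a query $x$:
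>
> 1. Update every net $Y_k$ with $x$.
> 2. For each $k\ge1$, treat the new near pairs $(y,z)$ one at a time. Define $\widehat W_{k,y,z}$ permanently by the first rule that applies.
>    - If $y=z$ and $R_{k-1}\le\rho_2$, set it to $0$.
>    - If $G_k$ has a path of at most $2\lambda$ edges from $y$ to $z$, sum the stored estimates along the path. Use the sign $+$ for an edge traversed from $Y_k$ to $Y_{k-1}$, and $-$ otherwise.
>    - Otherwise add the edge $(y,z)$ to $G_k$. Apply Lemma 3 with fresh samples, $\alpha=\alpha_k$ and $\delta'=\delta/(8Nk^2)$.
> 3. Return the jet at $x$ of
> $$h=\sum_{k\ge1}\ \sum_{(y,z)\text{ near}}\phi_{k,y}\,\phi_{k-1,z}\,\widehat W_{k,y,z}.\tag{4}$$

Let $\underline r=r$ if $r>0$, and $\underline r=\min\{\operatorname{sep}(X),\rho_2\}$ if $r=0$. In the second case, at every level with $R_k\le\underline r/6$, both nets equal $X$ and only the first rule is used. Such levels contribute nothing and need not be stored. In both cases, only the levels

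$$k\le\ell:=\log_2(12\rho_0/\underline r)$$

matter.

### 4.1 Bounds analysis of the perturbation

**Lemma 4.** In every run, $G_k$ has at most $4M(X,R_k)$ edges.

At the end of the run, collect all sampling errors in the smooth function

$$E=\sum_{k\ge1}\ \sum_{(y,z)\text{ near}}\phi_{k,y}\,\phi_{k-1,z}\,\big(\widehat W_{k,y,z}-W_{k,y,z}f\big).\tag{5}$$

**Lemma 5.** Under Assumption 2, with probability at least $1-\delta$ we have $[E]_j\le\tau_j$ for $0\le j\le3$.

### 4.2 Convergence and sample complexity

We begin with a one-scale version. It covers fixed errors of any origin, including those of fixed batch sizes.

**Theorem 1.** Suppose Assumption 1 holds. Suppose an oracle returns, at any $y$, a quadratic $P_y$ with $\|D^j(P_y-f)(y)\|\le\tau_j$ for $j\le2$. Fix $r>0$, call the oracle only on the $r$-net of the at most $N$ queries, and answer each query with the jet of $\sum_y\phi_yP_y$. Then the answers are exact jets of one function $\tilde f$ with

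$$[\tilde f-f]_j\le C(\lambda/r)^j\,(\tau_0+\tau_1r+\tau_2r^2+Lr^3),\qquad0\le j\le3.$$

The main theorem uses all scales.

**Theorem 2.** Suppose Assumption 2 holds. Let Algorithm 1 answer at most $N$ queries, each depending arbitrarily on earlier answers and on independent randomness. With probability at least $1-\delta$, all answers are exact jets of one function $\tilde f\in C^2(\mathbb R^d)$ such that, for $0\le j\le3$:

(a) if $r=0$, then $[\tilde f-f]_j\le\tau_j$;

(b) if $r>0$ and Assumption 1 holds, then $[\tilde f-f]_j\le\tau_j+C\lambda^jLr^{3-j}$.

In every run, the number of evaluations is at most

$$C\lambda^{12}\ell^5\log(2d)\log(N\ell/\delta)\cdot\mathcal C_r(X).\tag{6}$$

Now connect a deterministic method to Algorithm 1, and stop it if it asks for more than $N$ jets. By induction on the queries, the run coincides with the exact run of the method on $\tilde f$. If that exact run needs at most $N$ queries, it is reproduced in full.

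For example, suppose the method finds an $(\epsilon,\gamma)$-optimal point within $T(L,\Delta)$ queries whenever $[F]_3\le L$ and $F(x_0)-\inf F\le\Delta$, and suppose $f$ is such a function. In case (a), take $N=T(L+\tau_3,\Delta+2\tau_0)$. The method then finds an $(\epsilon+\tau_1,\gamma+\tau_2)$-optimal point of $f$ within $N$ queries. Its update rules and its stopping test play no part in this argument, so it applies to TRACE as it does to ARC.

The lower bound asks only for accurate estimates, with no consistency between them. Put

$$r_*=\min_{j\le2}(\tau_j/\tau_3)^{1/(3-j)}.$$

**Theorem 3.** There is an absolute constant $c_*>0$ with the following property. Fix $n$, $d$, $L$, the $H_j$, tolerances with $\tau_3\le c_*L$, and any finite non-empty $X\subset\mathbb R^d$. Consider a randomized procedure that knows $X$ and may evaluate components anywhere. Suppose that on every instance satisfying Assumptions 1 and 2, with probability at least $2/3$, it estimates $D^jf(x)$ to within $\tau_j$ for all $x\in X$ and $j\le2$. Then on some such instance its expected number of evaluations is at least $c_*\mathcal C_{r_*}(X)$.

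The two theorems match in the following sense.

- Suppose $H_3<\infty$. For $R\le r_*$ we have $b(R)\le1+H_3^2/\tau_3^2$. So Theorem 2(a) meets the same tolerances at cost $\tilde O\big(\mathcal C_{r_*}(X)+|X|(1+H_3^2/\tau_3^2)\big)$. When $H_3=O(\tau_3)$, the extra term is polylogarithmic per query.
- In general, take $\tau_3=c_*L$ and tolerances small enough that $r_*\le H_1/H_2$. Theorem 2(b) with $r=r_*$ has cost $\tilde O(\mathcal C_{r_*}(X))$ and errors $O(\lambda^j\tau_j)$.

## 5 Adaptive regularization using cubics and constrained problems

By Theorem 2, a sample bound follows from a bound on the packing numbers of an exact run. In this section the constants in $O(\cdot)$ may depend on the fixed problem and algorithm parameters, but not on $n,d,\epsilon,\gamma,\delta$ or the quantity $\Lambda$ below. The notation $\tilde O$ also hides powers of $\log(2d/(\epsilon\delta))$.

> **Algorithm 2 (Exact ARC [3]).** The input is $x=x_0$, $\sigma=\sigma_0>0$, $\eta\in(0,1)$ and $\epsilon\in(0,1]$. Until $x$ is $(\epsilon,\sqrt\epsilon)$-optimal for $F$:
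>
> 1. Let $s$ be a global minimizer of $p(s)=\langle\nabla F(x),s\rangle+\frac12\langle s,\nabla^2F(x)s\rangle+\frac\sigma3\|s\|^3$, with ties broken by a fixed rule. Query $x+s$.
> 2. If $F(x)-F(x+s)\ge-\eta\,p(s)$, set $x\leftarrow x+s$ and $\sigma\leftarrow\max\{\sigma_0,\sigma/2\}$. Otherwise set $\sigma\leftarrow2\sigma$.

### 5.1 Bounds analysis of the trajectories

**Lemma 6.** Let $F(x_0)-\inf F=O(1)$ and $\Lambda\ge\max\{[F]_3,\sigma_0,1\}$. Algorithm 2 makes $O(\Lambda^3\epsilon^{-3/2})$ queries, and $M(X,R)\le1+O(\Lambda^3/(\epsilon R))$ for all $R>0$.

The packing numbers can also be made independent of the conditioning. For $0<\epsilon\le\gamma\le1$, put $t(R)=\min\{\epsilon R,\gamma R^2\}$.

**Lemma 7.** Let $\Phi(x_0)-\inf\Phi\le\Delta$ and $\Lambda\ge\max\{[\Phi]_2,[\Phi]_3,1\}$. Given finitely many radii $R_0,\dots,R_K$, a deterministic method finds a $(2\epsilon,3\gamma)$-optimal point $x$ of $\Phi$ with $\Phi(x)\le\Phi(x_0)$. It makes at most $1+6\Delta\Lambda^2\epsilon^{-3}$ queries, and

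$$M(X,R_k)\le1+4(K+1)\Delta/t(R_k)\qquad(0\le k\le K).$$

### 5.2 Analysis of convergence and sample complexity

Let $\zeta=\min\{\sqrt\epsilon,\gamma\}$. We run Algorithm 1 with

$$(\tau_0,\tau_1,\tau_2,\tau_3)=(\epsilon,\epsilon,\gamma,1),\qquad r=c_0\zeta/\lambda^2,\qquad N=\lceil C_1\epsilon^{-8}\rceil,\tag{7}$$

where $c_0$ is small and $C_1$ is large in terms of the fixed parameters.

**Theorem 4.** Suppose Assumptions 1 and 2 hold and $f(x_0)-\inf f=O(1)$. Connect Algorithm 2 to Algorithm 1, using (7) with $\gamma=\sqrt\epsilon$. With probability at least $1-\delta$, it returns a $(3\epsilon,3\sqrt\epsilon)$-optimal point of $f$ after $\tilde O(\epsilon^{-3/2})$ iterations and

$$\tilde O\big(\min\{n\epsilon^{-3/2},\ n^{1/2}\epsilon^{-2},\ \epsilon^{-3}\}\big)$$

evaluations. If $H_3<\infty$, the number of evaluations is also $\tilde O(n^{3/4}\epsilon^{-3/2})$.

Next consider minimizing $f^0(x)$ subject to $c(x)=(f^1(x),\dots,f^m(x))=0$, with $m$ fixed. Let $A(x)$ be the Jacobian of $c$, and let $\mathcal L(x,w)=f^0(x)+\langle w,c(x)\rangle$.

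**Theorem 5.** Suppose each $f^l$ is a finite sum satisfying Assumptions 1 and 2, with $[f^l]_j\le\kappa$ for $j\le2$. Suppose there is $\nu>0$ such that $\|A(x)^\top w\|\ge\nu\|w\|$ for all $w$ whenever $\|c(x)\|\le\|c(x_0)\|+1$. Let $\epsilon\le\gamma\le1$, with $\epsilon$ sufficiently small. With probability at least $1-\delta$, one can use $\tilde O(\epsilon^{-3}+\gamma^{-5})$ evaluations to find $x$ and $w$ such that

$$\|c(x)\|+\|\nabla_x\mathcal L(x,w)\|=O(\epsilon),\qquad \langle v,\nabla_x^2\mathcal L(x,w)v\rangle\ge-O(\gamma)\|v\|^2\quad\text{for all }v\in\ker A(x).$$

If $H_3<\infty$, then $\tilde O(\epsilon^{-3})$ evaluations suffice.

## 6 Conclusion

Every deterministic second-order method can be run unchanged on sub-sampled data, and formula (2) gives the cost. Up to logarithms, the batch size depends only on a length scale, and a new batch at that scale is drawn only when the method reaches a new region.

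The result has limits. The function $\tilde f$ depends on the queries, so a guarantee that holds only with high probability over a method's own coins need not transfer. The variance bounds must be known. The procedure stores all its polynomials and its logarithmic factors are large, so we make no claim about practical speed. When $H_3=\infty$, we do not know whether the factor $\lambda^3$ in the Lipschitz constant is necessary.

## References

[1] L. Liu, X. Liu, C.-J. Hsieh, D. Tao. Stochastic second-order methods for non-convex optimization with inexact Hessian and gradient. arXiv:1809.09853.

[2] A. Conn, N. Gould, Ph. Toint. *Trust-Region Methods*. SIAM, 2000.

[3] C. Cartis, N. Gould, Ph. Toint. Adaptive cubic regularisation methods for unconstrained optimization, Parts I and II. *Math. Program.*, 2011.

[4] F. Curtis, D. Robinson, M. Samadi. A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization. *Math. Program.*, 2017.

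[5] F. Curtis, K. Scheinberg. Adaptive stochastic optimization. arXiv:2001.06699.

[6] J. Kohler, A. Lucchi. Sub-sampled cubic regularization for non-convex optimization. arXiv:1705.05933.

[7] P. Xu, F. Roosta, M. Mahoney. Newton-type methods for non-convex optimization under inexact Hessian information. arXiv:1708.07164.

[8] Z. Yao, P. Xu, F. Roosta-Khorasani, M. Mahoney. Inexact non-convex Newton-type methods. arXiv:1802.06925.

[9] K. Scheinberg, M. Xie. First- and second-order stochastic adaptive regularization with cubics. arXiv:2308.13161.

[10] Y. Ha, S. Shashaani, Q. Tran-Dinh. Adaptive regularization within trust region methods for stochastic nonconvex optimization. arXiv:2604.15457.

[11] P. Kerger, M. Molinaro, H. Jiang, A. Basu. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. ICML 2024, arXiv:2406.00576.

[12] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.

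[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. arXiv:2006.13476.

[14] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.

[15] W. Wu et al. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202.

[16] Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.

[17] Y. Cui, Q. Shi, X. Wang, X. Xiao. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230.

[18] R. Bollapragada, Y. Kumar. Stochastic augmented Lagrangian framework with second-order convergence guarantees for nonconvex expectation-constrained optimization. arXiv:2609.27329.

[19] R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

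[20] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[21] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. AMS*, 1934.

[22] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.

[23] J. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

[24] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

[25] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS 2018.

[26] J. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*, 2016.

[27] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## A Proof of Sub-sampling

**Proof of Lemma 1.** Part (a) is immediate. Part (b) follows from $\sum_{l\le i}\phi_l=1-\prod_{l\le i}(1-\psi_l)$ and the fact that $\psi_i=1$ on $B(y_i,R)$.

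For (c), scale so that $R=1$ and fix $x$. Put

$$\chi_i=\chi(x-y_i),\qquad q_i=\psi_i(x)+1/N,\qquad S_i=\sum_{l\le i}\psi_l(x).$$

The first three derivatives of $\chi$ are bounded independently of $d$. Considering $\chi_i\ge1/2$ and $\chi_i<1/2$ separately gives $\chi_i^{\lambda-3}\le8\chi_i^\lambda+2^{3-\lambda}\le8q_i$. Hence $\|D^j\psi_i(x)\|\le C\lambda^jq_i$ for $0\le j\le3$.

Expand $D^j\phi_i$ by the product rule. In each term, a set $I$ of at most three of the factors $1-\psi_l$, $l<i$, is differentiated. Each set $I$ occurs in at most $4^3$ terms. The undifferentiated factors $1-\psi_l$ have product at most $\exp(3-S_{i-1})$. Moreover,

$$\sum_{|I|\le3}\prod_{l\in I}q_l\le\Big(1+\sum_{l<i}q_l\Big)^3\le(2+S_{i-1})^3.$$

With $g(s)=(2+s)^3\exp(-s)$, this gives $\|D^j\phi_i(x)\|\le C\lambda^jq_i\,g(S_{i-1})$.

The interval $[S_{i-1},S_i]$ has length $\psi_i(x)\le1$, so $g(S_{i-1})\le3g(s)$ on it. Therefore

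$$\sum_iq_i\,g(S_{i-1})\le3\int_0^\infty g(s)\,ds+\sup_{s\ge0}g(s)\le C.\qquad∎$$

**Proof of Lemma 2.** Write $R=R_k$. The function $H$ is non-decreasing and $H(2R)\le8H(R)$. Split

$$W_{k,y,z}u_i=(T_{k,y}-T_{k-1,y})u_i+(T_{k-1,y}-T_{k-1,z})u_i.$$

The first term has norm $\sum_jR^j\|D^ju_i(y)\|$, summed over those $j$ with $R\le\rho_j<2R$. The ordering of the ratios $H_j/H_{j+1}$ implies $H(\rho_j)=H_j\rho_j^j$. For $j=2$ this uses $H_2/H_3\le\rho_2\le H_1/H_2$. Each summand therefore has root mean square at most $H_jR^j\le H(\rho_j)\le8H(R)$.

For the second term, let $T_{k-1}$ contain the orders $0,\dots,p-1$, where $0\le p\le3$. Since $2R>r$, we have $2R\le H_j/H_{j+1}$ exactly when $j<p$. Thus $H(2R)=H_p(2R)^p$.

The second term vanishes if $p=0$, and otherwise has degree less than $p$. For $l<p$, its $l$-th derivative at $y$ is the Taylor remainder

$$D^lu_i(y)-D^l(T_{k-1,z}u_i)(y).$$

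By the integral form of the remainder and Minkowski's inequality, this has root mean square at most $H_p\|y-z\|^{p-l}$. For $p=3$, use the form of the remainder that integrates differences of Hessians. Multiplying by $R^l$ and summing over $l$ gives at most $CH_pR^p\le CH(R)$. ∎

**Proof of Lemma 3.** With $2n$ evaluations we obtain $W_{k,y,z}f$ exactly. For the other bound, average $W_{k,y,z}f_i$ over $q$ independent uniform indices. This average is unbiased, and its mean squared error in $\|\cdot\|_{y,R_k}$ is at most $C\log(2d)H(R_k)^2/q$.

For the value and the gradient, this follows from Lemma 2 and additivity of variance. For the Hessian, it follows from Lemma 2, symmetrization, and the matrix Khintchine inequality [26]. That inequality states that fixed symmetric $d\times d$ matrices $Z_a$ and independent uniform signs $s_a$ satisfy

$$\mathbb E\Big\|\sum_as_aZ_a\Big\|^2\le C\log(2d)\Big\|\sum_aZ_a^2\Big\|\le C\log(2d)\sum_a\|Z_a\|^2.$$

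By Markov's inequality, $q=\lceil C\log(2d)H(R_k)^2/\alpha^2\rceil$ gives error at most $\alpha/3$ with probability at least $3/4$.

We amplify this as in [27]. Compute $\lceil8\log(1/\delta')\rceil$ independent averages. Return one that is within $2\alpha/3$ of more than half of them, or any one if there is none. By Hoeffding's inequality, with probability at least $1-\delta'$ more than half have error at most $\alpha/3$. A qualifying average then exists. Any qualifying average is within $2\alpha/3$ of an accurate one, so its error is at most $\alpha$. ∎

## B Proof for Exact Simulation

**Proof of Lemma 4.** The vertex set $V$ of $G_k$ satisfies

$$|V|\le M(X,R_k)+M(X,2R_k)\le2M(X,R_k)\le2N.$$

An edge is added only when its endpoints are not joined by a path of at most $2\lambda$ edges. So every cycle has more than $2\lambda$ edges.

Suppose there were more than $2|V|$ edges. Repeatedly deleting vertices of degree at most two would leave a non-empty subgraph of minimum degree at least three. From any of its vertices there are at least $2^\lambda\ge8N$ non-backtracking walks of length $\lambda$. They have distinct endpoints, because there is no short cycle. This contradicts $|V|\le2N$. ∎

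**Proof of Lemma 5.** Level $k$ uses Lemma 3 at most $4N$ times. Each use has fresh samples, so it fails with conditional probability at most $\delta/(8Nk^2)$ given the past. The total failure probability is at most $\delta\sum_k1/(2k^2)\le\delta$. Assume that no use fails.

Fix a near pair, and put $\xi=\widehat W_{k,y,z}-W_{k,y,z}f$. Under the first rule of Algorithm 1, $\xi=0$. Under the other two rules, the true differences telescope along a path. So $\xi$ is a signed sum of at most $2\lambda$ edge errors. Each has $\|\cdot\|_{y',R_k}$-norm at most $\alpha_k$ at some point $y'$ with $\|y'-y\|\le12\lambda R_k$. By (3), for $x\in B(y,2R_k)$,

$$\|\xi\|_{x,R_k}\le2\lambda(12\lambda+3)^2\alpha_k\le C\lambda^3\alpha_k.$$

Thus $\|D^l\xi(x)\|\le C\lambda^3\alpha_kR_k^{-l}$ on that ball for $l\le3$, the third derivative being zero. Outside the ball, $\phi_{k,y}$ and its derivatives vanish.

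By Lemma 1(c), for $a+a'\le3$,

$$\sum_{y,z}\|D^a\phi_{k,y}(x)\|\,\|D^{a'}\phi_{k-1,z}(x)\|\le C(\lambda/R_k)^{a+a'}.$$

Apply the product rule to (5), and use $\tau(R_k)\le\tau_jR_k^j$. For $C_0$ large,

$$[E]_j\le\sum_{k\ge1}C\lambda^{3+j}\alpha_kR_k^{-j}\le\frac C{C_0}\,\tau_j\sum_{k\ge1}k^{-2}\le\tau_j.\qquad∎$$

**Proof of Theorem 1.** Using the final net, define

$$\tilde f=f+\sum_y\phi_y(P_y-f).$$

Each query lies in $B(y,r)$ for some $y$ listed by the time it is answered. On this ball, Lemma 1(b) shows that the current weights sum to one and all later weights vanish. So $\tilde f$ agrees near the query with the function used to answer it.

Put $\bar\tau=\tau_0+\tau_1r+\tau_2r^2+Lr^3$. On $B(y,2r)$, Taylor's theorem gives $\|D^l(P_y-f)\|\le C\bar\tau r^{-l}$ for $l\le2$. The same bound holds for $l=3$ wherever $\nabla^2f$ is differentiable, which is almost everywhere. The product rule and Lemma 1(a),(c) give the claim. For $j=3$ we use that the Lipschitz constant of a locally Lipschitz map on $\mathbb R^d$ is the essential supremum of the norm of its derivative. ∎

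**Proof of Theorem 2.** *Exactness.* Work on the event of Lemma 5. If $r=0$, replace $K$ in the following analysis by a finite level with $R_K\le\underline r/6$. This removes only zero terms from (4) and (5).

Fix a query $x$. For each $0\le k\le K$, choose $y_k\in Y_k$ that is listed by the time $x$ is answered and satisfies $x\in B(y_k,R_k)$. Then $U=\bigcap_kB(y_k,R_k)$ is a neighborhood of $x$. On $U$ the weights of each level sum to one, and the weights of all points listed later vanish. Hence the answer at $x$ is the jet of the *final* function $h$.

Put $Q_k=\sum_{y\in Y_k}\phi_{k,y}T_{k,y}f$. Pairs that are not near have zero weight. So on $U$,

$$\sum_{(y,z)\text{ near}}\phi_{k,y}\,\phi_{k-1,z}\,W_{k,y,z}f=Q_k-Q_{k-1}.$$

Since $Q_0=0$, summing over $k$ gives

$$h=Q_K+E\quad\text{on }U.\tag{8}$$

The polynomials $T_{K,y}f$ are full quadratic Taylor polynomials.

In case (a), $Y_K=X$ and its points are at least $6R_K$ apart. So $Q_K=T_{K,x}f$ near $x$, and $Q_K$ has the same jet as $f$ at $x$. By (8), the function $\tilde f=f+E$ gives every answer, and Lemma 5 gives the bounds.

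In case (b), take

$$\tilde f=f+E+\sum_{y\in Y_K}\phi_{K,y}(T_{K,y}f-f).$$

By (8), this equals $h$ on $U$. The last sum is the perturbation in the proof of Theorem 1 with zero oracle errors. Its $[\cdot]_j$-seminorm is therefore at most $C\lambda^jLr^{3-j}$.

*Cost.* By Lemma 3, one edge at level $k$ costs at most

$$C\lambda^{12}k^4\log(2d)\log(8Nk^2/\delta)\,b(R_k)$$

evaluations. By Lemma 4 there are at most $4M(X,R_k)$ such edges. Only levels $k\le\ell$ have edges, and $M(X,R_k)b(R_k)\le\mathcal C_r(X)$. Summing gives (6). ∎

**Proof of Theorem 3.** Choose $R\ge r_*$ with $M(X,R)b(R)\ge\mathcal C_{r_*}(X)/2$, and write $b=b(R)$. By the definition of $r_*$, there is $j\le2$ with $\tau(R)=\tau_jR^j$. Let $Y\subseteq X$ consist of $M(X,R)$ points with pairwise distances at least $R$.

*The instances.* Let $\varphi(x)=c_1\chi(4x)(1+x_1+x_1^2/2)$. Choose the absolute constant $c_1\in(0,1]$ so that $[\varphi]_l\le1$ for $l\le3$. Then $\varphi$ and its derivatives vanish outside $B(0,1/2)$, and $\|D^l\varphi(0)\|=c_1$ for $l\le2$. Put $a=2\tau(R)/c_1$ and $\Gamma=8/c_1$.

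If $b<100\Gamma^2$, let $\mu=1$. Otherwise choose $\mu\in[\Gamma/\sqrt b,\,2\Gamma/\sqrt b]$ that is the mean of some vector in $\{\pm1\}^n$. This is possible because these means are spaced $2/n\le2/b$ apart. In this second case $\mu\le1/5$.

Independently for each $y\in Y$, draw a uniform sign $s_y$, and then a uniform column $(v_{iy})_{i\le n}\in\{\pm1\}^n$ with mean $s_y\mu$. Set

$$f_i(x)=\frac a\mu\sum_{y\in Y}v_{iy}\,\varphi\Big(\frac{x-y}R\Big),\qquad\text{so that}\qquad f(x)=a\sum_{y\in Y}s_y\,\varphi\Big(\frac{x-y}R\Big).$$

The balls $B(y,R/2)$ are disjoint. Hence $[f]_3\le a/R^3\le2\tau_3/c_1\le L$, provided $c_*\le c_1/2$.

If $\mu=1$, then every $u_i$ is zero. Otherwise $100\Gamma^2\le b\le1+H(R)^2/\tau(R)^2$, which gives $\sqrt b\le2H(R)/\tau(R)$. Then $2a/\mu\le H(R)$, and $[u_i]_l\le2a/(\mu R^l)\le H_l$ for $l\le3$. So every instance satisfies both assumptions.

The two possible values of $D^jf(y)$ are opposite and have norm $2\tau_j$. The procedure therefore identifies each $s_y$ with probability at least $2/3$.

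*The cost of one sign.* An evaluation depends on at most one entry $v_{iy}$. Fix $y$, and condition on the other columns and on the procedure's coins. However the positions are chosen, the distinct entries read from column $y$ are distributed as draws without replacement. Put $q=\lfloor b/(400\Gamma^2)\rfloor\le n/10$.

We claim that no rule based on the first $q$ draws identifies $s_y$ with probability above $0.6$. If $\mu=1$, then $q=0$ and this is clear. Otherwise, for each of these draws, the conditional probabilities of $+1$ under the two signs lie in $[0.3,0.7]$ and differ by at most $10\mu/9$. Each draw thus contributes at most $(10\mu/9)^2/0.21\le6\mu^2$ to the Kullback–Leibler divergence. The total is at most $6q\mu^2\le0.06$. By Pinsker's inequality, the success probability is at most $(1+\sqrt{0.03})/2<0.6$.

So the procedure reads more than $q$ entries of column $y$ with probability at least $2/3-0.6=1/15$. The expected number read is at least $(q+1)/15\ge b/(6000\Gamma^2)$. Summing over $y$, the average cost over the instances is at least $\mathcal C_{r_*}(X)/(12000\Gamma^2)$. Some instance has at least this expected cost. ∎

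## C Proof for ARC and Constrained Problems

**Proof of Lemma 6.** Write $g=\nabla F(x)$, $B=\nabla^2F(x)$ and $\mu=\sigma\|s\|$. A global minimizer of the cubic model satisfies $(B+\mu I)s=-g$ and $B+\mu I\succeq0$ [3, Part I, Theorem 3.1]. These relations give $-p(s)\ge\sigma\|s\|^3/6$.

If $\sigma\ge\Lambda/2$, Taylor's theorem gives $F(x+s)-F(x)\le p(s)$, and the step is accepted. Hence $\sigma\le\Lambda$ throughout. It follows that

$$\|\nabla F(x+s)\|\le\tfrac32\Lambda\|s\|^2,\qquad\nabla^2F(x+s)\succeq-2\Lambda\|s\|I.$$

So every accepted step except the last has length at least $\sqrt\epsilon/(2\Lambda)$.

The acceptance test gives $\sum\|s\|^3=O(1)$ over the accepted steps. Their number is therefore $O(\Lambda^3\epsilon^{-3/2})$, and their total length is $O(\Lambda^2/\epsilon)$. The number of rejections exceeds the number of acceptances by at most $\log_2(\Lambda/\sigma_0)$.

To bound the rejected lengths, compare steps $s,s'$ at the same point with parameters $\sigma<\sigma'$, and put $\mu'=\sigma'\|s'\|$. We claim that $\mu\le\mu'$. Otherwise $s=(B+\mu I)^{-1}(B+\mu'I)s'$ has norm at most $\|s'\|$, which forces $\mu\le\mu'$. Thus $\|s\|\le(\Lambda/\sigma)\|s'\|$. Since $\sigma$ doubles at each rejection, the rejected steps immediately before an accepted step $s'$ have total length at most $2\Lambda\|s'\|/\sigma_0$.

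All queries therefore lie on a connected union of segments of total length $P=O(\Lambda^3/\epsilon)$. Take two or more queries with pairwise distances at least $R$. The balls of radius $R/2$ around them are disjoint, and each contains length at least $R/2$. Hence $M(X,R)\le1+2P/R$. ∎

**Proof of Lemma 7.** Keep anchors $a_0,\dots,a_K$, all initially equal to $x_0$, and put

$$\Psi(x)=\Phi(x)+\sum_k\mu_k\|x-a_k\|^2,\qquad\mu_k=\frac{t(R_k)}{(K+1)R_k^2}.$$

Then $\sum_k\mu_kR_k\le\epsilon$ and $\sum_k\mu_k\le\gamma$. In particular $[\Psi]_2\le3\Lambda$ and $[\Psi]_3\le\Lambda$. At the current point $x$, query $\Phi$ and proceed as follows.

- If $\|\nabla\Psi(x)\|>\epsilon$, take the step $-\nabla\Psi(x)/(3\Lambda)$. This lowers $\Psi$ by at least $\epsilon^2/(6\Lambda)$.
- Otherwise, if $\nabla^2\Psi(x)$ has an eigenvalue below $-\gamma$, move a distance $\gamma/\Lambda$ along a corresponding unit eigenvector $v$ with $\langle\nabla\Psi(x),v\rangle\le0$. This lowers $\Psi$ by at least $\gamma^3/(3\Lambda^2)$.
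- Otherwise stop.

After each step, reset $a_k\leftarrow x$ for every $k$ with $\|x-a_k\|\ge R_k/2$. Such a reset lowers $\Psi(x)$ by at least $t(R_k)/(4(K+1))$.

The current value $\Psi(x)$ starts at $\Phi(x_0)$, never increases, and is at least $\Phi(x)$. So $\Phi(x)\le\Phi(x_0)$, there are at most $6\Delta\Lambda^2\epsilon^{-3}$ steps, and anchor $k$ is reset at most $4(K+1)\Delta/t(R_k)$ times.

Each query lies in an open ball of radius $R_k/2$ around some position of anchor $k$. Such a ball contains no two points at distance $R_k$ or more, which gives the packing bound.

At the last point, the added quadratic has gradient of norm at most $\epsilon$ and Hessian at most $2\gamma I$. So that point is $(2\epsilon,3\gamma)$-optimal for $\Phi$. ∎

**Consequences of (7).** For small $c_0$ we have $r\le H_1/H_2$, and Theorem 2(b) gives

$$[\tilde f-f]_0\le2\epsilon,\qquad[\tilde f-f]_1\le2\epsilon,\qquad[\tilde f-f]_2\le2\gamma,\qquad[\tilde f]_3=O(\lambda^3).\tag{9}$$

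For $R\ge\rho_0$ we have $H(R)=H_0$, so both $b(R)$ and $M(X,R)$ are non-increasing there. It is therefore enough to consider $r\le R\le\rho_0$ in (2).

On this range, $\epsilon\ge\epsilon R/\rho_0$ and $R^3\ge\max\{r^2R,\,rR^2\}$. Since $\zeta^2=\epsilon$ or $\zeta=\gamma$, it follows that $t(R)=O(\lambda^4\tau(R))$. Hence

$$b(R)=\tilde O\big(\min\{n,\ 1+H(R)^2/t(R)^2\}\big).\tag{10}$$

**Proof of Theorem 4.** By (9), Lemma 6 applies to $\tilde f$ with $\Lambda=O(\lambda^3)$. The exact run makes $O(\lambda^9\epsilon^{-3/2})\le N$ queries, so it is reproduced in full. By (9), its output is $(3\epsilon,3\sqrt\epsilon)$-optimal for $f$.

Put $\bar n=\min\{n,\epsilon^{-2}\}$. On $[r,\rho_0]$ we have $\epsilon R=\tilde O(t(R))$ and $H(R)=O(\min\{R,R^2\})$. Lemma 6 and (10) give

$$M(X,R)\,b(R)=\tilde O\Big(\frac{1+\min\{\bar n,\ R^2/\epsilon^2\}}{\epsilon R}\Big).$$

Now use $1/R=\tilde O(\epsilon^{-1/2})$ and $\min\{\bar n,R^2/\epsilon^2\}\le\bar n^{1/2}R/\epsilon$. This gives

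$$\mathcal C_r(X)=\tilde O\big(\min\{\bar n\epsilon^{-3/2},\ \bar n^{1/2}\epsilon^{-2}\}\big),$$

which proves the first bound.

If $H_3<\infty$, we may replace $R^2/\epsilon^2$ by $R^4/\epsilon^2$. The inequality $\min\{n,R^4/\epsilon^2\}\le n^{3/4}R/\sqrt\epsilon$ then gives the second bound. ∎

**Proof of Theorem 5.** Run an independent copy of Algorithm 1 for each $f^l$, with parameters (7) and failure probability $\delta/(m+1)$. Assume that all copies succeed. Put $\beta=\max\{8\kappa,4\kappa/\nu\}$. Apply Lemma 7, with the radii of Algorithm 1, to

$$\Phi=\tilde f^0+\beta\sqrt{\epsilon^2+\|\tilde c\|^2}.$$

The jets of $\Phi$ are computed from the answers by the chain rule. For $1\le j\le3$, the $j$-th derivative of $z\mapsto\sqrt{\epsilon^2+\|z\|^2}$ is $O(\epsilon^{1-j})$. By (9), we may take $\Delta=O(1)$ and $\Lambda=O(\lambda^3\epsilon^{-2})$. The run thus makes $O(\lambda^6\epsilon^{-7})\le N$ queries. Let $x$ be its output, and set

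$$w=\beta\,\tilde c(x)\big/\sqrt{\epsilon^2+\|\tilde c(x)\|^2}.$$

*First-order conditions.* From $\Phi(x)\le\Phi(x_0)$ we get $\|c(x)\|\le\|c(x_0)\|+1/4+O(\epsilon)$. So the regularity assumption holds at $x$.

Let $\tilde A$ be the Jacobian of $\tilde c$ at $x$. We have $\nabla\Phi(x)=\nabla\tilde f^0(x)+\tilde A^\top w$ and $\|w\|\le\beta$. By (9), $\|\nabla_x\mathcal L(x,w)\|=O(\epsilon)$.

It follows that $\nu\|w\|\le\kappa+O(\epsilon)\le2\kappa$, so $\|w\|\le\beta/2$. By the definition of $w$, this forces $\|\tilde c(x)\|\le\epsilon$. Hence $\|c(x)\|=O(\epsilon)$.

*Second-order condition.* On $\ker\tilde A$, the quadratic form of $\nabla^2\Phi(x)$ equals that of $\nabla^2\tilde f^0(x)+\sum_lw_l\nabla^2\tilde f^l(x)$. By (9), the quadratic form of $\nabla_x^2\mathcal L(x,w)$ is at least $-O(\gamma)$ on the unit ball of this kernel.

We have $\|\tilde A-A(x)\|=O(\epsilon)$, so the $m$ singular values of $\tilde A$ are at least $\nu/2$. Every unit vector in $\ker A(x)$ is therefore within $O(\epsilon)$ of its projection onto $\ker\tilde A$. Since $\|\nabla_x^2\mathcal L(x,w)\|=O(1)$ and $\epsilon\le\gamma$, the stated inequality follows.

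*Cost.* Lemma 7 and $t(2R)\le4t(R)$ give $M(X,R)=\tilde O(1/t(R))$ on $[r,\rho_0]$. Also $1/t(R)=\tilde O(\zeta^{-3})$ there. By (10) and $H(R)\le H_2R^2$,

$$M(X,R)\,b(R)=\tilde O\Big(\frac1{t(R)}+\frac{R^4}{t(R)^3}\Big)=\tilde O\Big(\zeta^{-3}+\frac R{\epsilon^3}+\frac1{\gamma^3R^2}\Big)=\tilde O(\epsilon^{-3}+\zeta^{-5}).$$

Since $\zeta^{-5}\le\epsilon^{-5/2}+\gamma^{-5}$, this is the first bound.

If $H_3<\infty$, replace $R^4$ by $R^6$. The bound becomes $\tilde O(\zeta^{-3}+\epsilon^{-3}+\gamma^{-3})=\tilde O(\epsilon^{-3})$. ∎
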